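# Convergence of the simulated field algorithm for a hidden Ising field: a consistency threshold at weak interaction and low contrast

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simulated field algorithm and its generalization (GSF) are EM-like procedures that estimate the parameters of a hidden Markov random field without computing a partition function. We study them on large images drawn from the fitted model: a two-color, four-neighbor Potts field with external field, observed in Gaussian noise of common variance, with all five parameters unknown. Suppose that the interaction is weak and that the contrast is low enough given the interaction. Then, whatever the number of Gibbs sweeps per iteration, the outcome depends on the position of the minority class proportion relative to $p_c=(1-1/\sqrt7)/2\approx0.311$. Between $p_c$ and $1/2$, the algorithm is consistent from an explicit range of initial values. Below $p_c$ it is inconsistent: from a set of initial values that reaches arbitrarily close to the truth, the estimated proportion settles at $p_c$, up to an error of the order of the interaction. If instead the contrast and the number of sweeps are fixed, the algorithm is locally consistent once the interaction is small enough.

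**Key-words:** Hidden Markov random field, EM algorithm, Simulated field algorithm, Pseudo-likelihood, Gibbs sampler, Consistency.

## 1 Introduction

This paper is about unsupervised estimation in hidden Markov random fields. Neither step of the EM algorithm (Dempster, Laird, and Rubin 1977) is tractable for these models. The E step involves the conditional law of the hidden field, and the M step for the spatial parameter involves a partition function. The simulated field algorithm of Celeux, Forbes, and Peyrard (2003) avoids both difficulties. It performs one sweep of the Gibbs sampler, freezes the neighbors of each pixel at their simulated values, and takes an EM step for the resulting independent mixture. The Generalized Simulated Field (GSF) algorithm of Peyrard (2001) averages over several sweeps.

Existing theory does not say what these procedures estimate when the spatial parameter is unknown. Peyrard (2001), like Comer and Delp (2000), assumes that this parameter is known and that the simulations are long enough. Fort and Moulines (2003) treat Monte Carlo EM (MCEM) with an exact M step and growing simulation sizes. Forbes and Fort (2007) prove convergence of a different procedure, a stochastic perturbation of variational EM. The consistency results of Comets and Gidas (1992) concern exact maximum likelihood. Stoehr (2017) surveys the subject. For the simulated field algorithm, the true parameter solves the limiting fixed point equations, so one may expect consistency, at least at weak interaction and from a good initial value.

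We show that this expectation is false, and we locate the threshold at which it fails. The model is the correctly specified two-color, four-neighbor field with unknown class proportions and Gaussian noise of common variance. We take the interaction small, then the contrast small, and then the image large. The number of sweeps per iteration is arbitrary. Theorem 4.3 gives the following alternative.

- If the minority proportion lies strictly between $p_c=(1-1/\sqrt7)/2$ and $1/2$, GSF is consistent from an explicit range of initial values.
- If it is below $p_c$, GSF leaves the truth from every initial value in a double cone with apex at the truth. From the more balanced half of the cone, the estimated proportion settles near $p_c$, whatever its true value.

With the limits in the other order, that is, at fixed contrast and sufficiently weak interaction, GSF with a fixed number of sweeps is locally consistent (Theorem 4.4). These results concern the stochastic algorithm itself, with a checkerboard scan and the initialization described in Section 2. To our knowledge they are the first consistency or inconsistency theorems for it with an unknown spatial parameter.

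Section 2 defines the model and the algorithm. Section 3 makes the updates explicit and relates them to other procedures. The theorems are proved in Section 4, and Section 5 evaluates the limits in a few cases.

## 2 GSF algorithm for a hidden Ising field

The set of sites $S$ is the square torus of even side with $n$ pixels, and $N(i)$ denotes the four neighbors of $i$. The hidden field takes values in $\{-1,1\}^S$ and has distribution

$$P_G(z\mid\gamma)\propto\exp\Big(h\sum_iz_i+\beta\sum_{i\sim j}z_iz_j\Big),\qquad\gamma=(h,\beta).$$

Given $Z$, the observations $Y_i$ are independent and Gaussian, with mean $a+\delta Z_i$, variance $s^2$ and density $g$. The full parameter is $\psi=(a,\delta,s,\gamma)$, and a star marks true values.

Only small values of $\beta$ occur below, so the Gibbs measure on $\mathbb Z^2$ is unique. Under this measure we write

$$m(\gamma)=\mathbb EZ_0,\qquad c_j(\gamma)=\operatorname{Cov}(Z_0,Z_j).$$

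For $m>0$ the minority proportion is $(1-m)/2$.

A *sweep* of the Gibbs sampler updates all even sites and then all odd sites. Given $\psi_q$, iteration $q$ of GSF is as follows.

**(MC)-step:** Starting from the last configuration, run $T_q\ge1$ sweeps for $P_G(z\mid y,\psi_q)$. Call the results $z(q,1),\dots,z(q,T_q)$, and set $p^{t}_{ik}=P_G(Z_i=k\mid z_{N(i)}(q,t),y,\psi_q)$.

**(M)-step:** Let $\psi_{q+1}$ maximize

$$\sum_{t,i,k}p^t_{ik}\log\big[g(y_i\mid k,\psi)\,P_G(Z_i=k\mid z_{N(i)}(q,t),\gamma)\big].$$

The case $T_q=1$ is the simulated field algorithm. With $\gamma$ held fixed, this is the procedure of Peyrard (2001). The numbers $T_q$ may depend on $n$ and on the data, but not on the simulation.

The algorithm commutes with affine changes of the gray scale. We therefore run it on data $y$ standardized to empirical mean 0 and variance 1, and we choose the scale in which

$$Y_i=d\,(Z_i^*-m^*)+s^*\xi_i,\qquad s^{*2}=1-d^2(1-m^{*2}),$$

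with $\xi_i$ independent standard Gaussian variables. We call $d=\delta^*>0$ the *contrast*.

The initial values $\delta_0,\gamma_0$ are deterministic and do not depend on $n$. Write $m_q=m(\gamma_q)$. We set $a_0=-\delta_0m_0$ and $s_0^2=1-\delta_0^2(1-m_0^2)$, which reproduces the empirical mean and variance. Before iteration 0, the sampler is run at $\psi_0$, from any configuration, for a number of sweeps that tends to infinity with $n$.

## 3 Related algorithms

The conditional mean of $Z_i$ given its neighbors and the data is

$$\tau_i=\tanh(h+\beta H_i+\varphi_i),\qquad H_i=\sum_{j\in N(i)}z_j,\qquad\varphi_i=ey_i+w,$$

where $e=\delta/s^2$ and $w=-ea$. Let $X_i=(1,H_i)^\top$. At iteration $q$, let $M$, $K$ and $U$ be the averages over sites and sweeps of

$$\tau_i,\qquad\tau_iy_i,\qquad X_i\big(\tau_i-\tanh(h+\beta H_i)\big),$$

and let $\pi$ be the empirical law of the $H_i$. With an auxiliary variable $\mu_q$, where $\mu_0=m_0$, the M step reads

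$$\delta_{q+1}=\frac K{1-M^2},\qquad\mu_{q+1}=M,\qquad a=-\delta\mu,\qquad s^2=1-\delta^2(1-\mu^2),\tag{1}$$

$$\sum_H\pi(H)\binom1H\big[\tanh(h_{q+1}+\beta_{q+1}H)-\tanh(h_q+\beta_qH)\big]=U.\tag{2}$$

If $\pi$ is not a point mass, the criterion for $\gamma$ is strictly concave, so a solution of (2) is its unique maximizer.

If $\tau_i$ is replaced by $z_i$, then (1) becomes the MCEM update of Wei and Tanner (1990), and (2) maximizes the pseudo-likelihood of Besag (1975). This combination is the principle of the Gibbsian EM algorithm of Chalmond (1989); see also Qian and Titterington (1991). Because of (2), the log-likelihood is no longer known to increase, and we have to follow the iterates directly.

## 4 Theoretical results about the GSF algorithm

We first replace the statistics $(M,K,U,\pi)$ by their expectations. We then show that, at low contrast, $\gamma_q$ follows a planar vector field, and we compute this field at weak interaction. The convergence of the estimate is deduced last.

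### 4.1 Convergence of the statistics

Consider a sampler on $\mathbb Z^2$ that has run since the infinite past. Its *history* is a sequence $(\gamma^{(k)},\varphi^{(k)})_{k\ge0}$. The sweep of lag $k$ gives $z_i$ the conditional mean $\tanh(h^{(k)}+\beta^{(k)}H_i+\varphi_i^{(k)})$, and lag 0 is the last sweep.

For a local function $f=\sum_B\hat f(B)\prod_{i\in B}z_i$, put $\|f\|=\sum_B2^{|B|}|\hat f(B)|$. Norms of this kind were used by Holley and Stroock (1976). Let $F$ be the expectation of $f$ after the last sweep.

**Lemma 4.1** *There are absolute constants $C_0\ge1$ and $0<b_0\le1/(8C_0)$ such that, if all $|\beta^{(k)}|<b_0$, then $F$ does not depend on the starting configuration and $F=\sum_{k\ge0}F_k$. Each $F_k$ depends on finitely many variables of lag at most $k$. It is holomorphic for $|\beta^{(l)}|<b_0$ and $|\mathrm{Im}\,h^{(l)}|,|\mathrm{Im}\,\varphi_i^{(l)}|<\pi/8$, where it satisfies*

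$$|F_k|\le\|f\|\prod_{l<k}C_0|\beta^{(l)}|.$$

*If $tZ_i^*$ is added to every $\varphi_i^{(l)}$, with $|t|<b_0$, and $F_k$ is averaged over $Z^*$, then twice this bound holds. The average is also holomorphic in $t$ and in $\gamma^*$, for $|\beta^*|<b_0$ and $|\mathrm{Im}\,h^*|<\pi/8$.*

**Proof.** Treat the $Z_i^*$ as additional spins that are never updated. The norm is submultiplicative. Conditional expectation through a half-sweep replaces each updated spin $z_i$ by $a_i+g_i$, where

$$a_i=\tanh(h+\varphi_i+tZ_i^*),\qquad g_i=\tanh(h+\varphi_i+tZ^*_i+\beta H_i)-a_i.$$

We have $|\tanh|\le1$ on the strip $|\mathrm{Im}|\le\pi/4$, and $\tanh'$ is bounded on a slightly larger strip. For $b_0$ small this gives $\|a_i\|\le5/4$ and $\|g_i\|\le C|\beta|\le1/4$.

Going backward in time, the odd half-sweep therefore does not increase the norm, and it removes the odd spins. The even half-sweep replaces $\prod_Bz_i$ by $\prod_Ba_i$, which is free of $z$, plus a remainder of norm at most

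$$C|\beta|\,|B|(3/2)^{|B|-1}\le C_0|\beta|2^{|B|}.$$

Let $F_0$ be the part free of $z$, and iterate on the remainder. For $t=0$ this proves the first assertion.

In particular, $\mathbb E\prod_BZ_i^*$ is holomorphic in $\gamma^*$ and bounded by $2\cdot2^{|B|}$. For $t\neq0$, the argument above bounds the norm of $F_k$ as a function of $Z^*$, and the second assertion follows. ∎

We record three consequences, for real histories with $|\beta^{(l)}|\le\bar\beta\le b_0/2$. Put $\rho=C_0\bar\beta$.

- By Cauchy's inequalities, derivatives of $F$ of any fixed order, in directions of sup norm one, are $O(\|f\|)$. A derivative in a direction supported at lag $k$ is $O(\rho^k\|f\|)$, and so are its further derivatives in the fields.
- The same bounds hold for diagonal sums such as $\sum_i\partial^2F/\partial\varphi_i^{(k)}\partial\varphi_i^{(l)}$. Indeed, such sums are averages of second derivatives along directions with independent random signs.
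- For a constant history, $F$ is the expectation under the corresponding Gibbs measure, since that measure is invariant under the sweep.

These statements still hold when $f$ depends holomorphically on the lag 0 variables, as $\tau_i$ does. All differentiations below are justified term by term in $\sum_kF_k$.

Take $\varphi^{(k)}_i=e^{(k)}Y_i+w^{(k)}$. Let $\mathcal S$ be the vector of expectations of the summands of $(M,K,U,\pi)$, averaged over one even and one odd site. It is a function of the history $(\gamma^{(k)},e^{(k)},w^{(k)})$. If this history is constant and equal to the true parameter, then $(z,Y)$ has the law of $(Z^*,Y)$. In that case

$$M=m^*,\qquad K=d(1-m^{*2}),\qquad U=0.\tag{3}$$

**Lemma 4.2** *Let $0\le\beta^*\le b_0/2$ and $\eta>0$. Let $\mathcal C$ be a compact set of values of $(\gamma,e,w)$ with $0\le\beta\le b_0/2$. With probability tending to one, the following holds for every $q\le e^{\sqrt n}$ such that the parameters of iterations $0,\dots,q$ lie in $\mathcal C$. The statistics of iteration $q$ are within $\eta$ of the average of $\mathcal S$ over the histories of its $T_q$ sweeps. Here each history is extended into the past by the initial parameter.*

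**Proof.** We use a monotone sandwich, as in Propp and Wilson (1996). Realize each update by comparing a uniform variable with the probability of $+1$. Cover $\mathcal C$ by finitely many overlapping cells of diameter $\alpha$ in $\{\beta\ge0\}$. Standardizing $Y$ changes $e$, $w$ and $K$ by $o_P(1)$, which the overlap and the tolerance $\eta$ absorb.

Fix a sweep and a list of $J$ cells. Start an upper and a lower chain $J$ sweeps earlier, from the constant configurations $+1$ and $-1$. Use the same uniforms, with respectively the largest and the smallest probability of $+1$ over the current cell. Since $\beta\ge0$, these chains enclose every chain whose last $J$ parameters lie in the listed cells, however those parameters were selected.

Their probability of disagreement at a site satisfies $p'\le4\beta p+C\alpha$ from one half-sweep to the next. It is therefore at most $2^{-J}+C\alpha$ at the end.

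Compute reference statistics from the upper chain and a fixed point of the last cell. At site $i$, they differ from the statistics of any enclosed chain by at most

$$C(1+Y_i^2)\big(\alpha+\mathbf 1\{\text{the two chains disagree on }N(i)\}\big).\tag{4}$$

The mean of (4) is arbitrarily small for $J$ large and $\alpha$ small. The same comparison on $\mathbb Z^2$ shows that $\mathcal S$ is close to the mean of the reference statistics.

It remains to control the spatial averages of the reference statistics and of (4), for finitely many lists. These are averages of finite-range functions of $Y$ and the uniforms. Their conditional means given $Y$ do not depend on the sweep. These means converge in probability to their values on $\mathbb Z^2$, because the same sandwich approximates $Z^*$ by a finite-range function of independent variables.

On the event $n^{-1}\sum_iY_i^4\le\mathbb EY_0^4+1$, the bounded differences inequality shows that a fixed deviation from the conditional means has conditional probability at most $Ce^{-cn}$. By Markov's inequality, the probability that a fixed fraction of the $T_q$ sweeps deviates is at most $C'e^{-cn}$, whatever $T_q$ is. The statistics are bounded, so a union bound over $q$ completes the proof. ∎

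### 4.2 The mean dynamics at low contrast

Write $\langle u,u'\rangle=\sum_{j\ne0}u_ju'_j$. Under the Gibbs measure with parameter $\gamma$, let $v_0=1-\tanh^2(h+\beta H_0)$, and define

$$A=\mathbb E[v_0X_0X_0^\top],\qquad b_j=\operatorname{Cov}(v_0X_0,Z_j),\qquad\kappa^2=\frac{\langle c,c^*\rangle}{\langle c,c\rangle},$$

$$V(\gamma)=\kappa^2A^{-1}\langle b,\;c^*-\kappa^2c\rangle.\tag{5}$$

We have $c_j=\partial F/\partial\varphi_j$ for $f=z_0$, so Lemma 4.1 shows that $c$ is analytic in $\gamma$ with values in $\ell^1(\mathbb Z^2)$. The same holds for $b$. For $\beta,\beta^*>0$ the covariances are positive, and we take $\kappa>0$. Note that $\kappa(\gamma^*)=1$ and $V(\gamma^*)=0$.

**Theorem 4.1** *For every $\Lambda>1$ there is $\bar\beta>0$ with the following property. Let $\mathcal K\ni\gamma^*$ be a compact subset of $\{|m|\le1-1/\Lambda,\ 0<\beta\le\bar\beta\}$, and let $\delta_0/d\in[1/\Lambda,\Lambda]$. For $0<\eta<d$ put*

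$$u_q=\delta_q/d-\kappa(\gamma_q),\qquad P_q=d|\gamma_q-\gamma^*|+\eta,\qquad N_q=|u_q|+P_q.$$

*If $d$ is small enough, then with probability tending to one, for all $q\le e^{\sqrt n}$ such that $\gamma_0,\dots,\gamma_q\in\mathcal K$,*

$$|\gamma_{q+1}-\gamma_q-d^4V(\gamma_q)|\le Cd^4N_q,\qquad|\mu_q-m_q|\le N_q,$$

$$N_q\le3P_q+|u_0|(1-c'd^2)^q.$$

*The constants $C,c'>0$ and the bound on $d$ depend only on $\Lambda$ and $\mathcal K$.*

**Proof.** Fix a compact interval $I\subset(0,\infty)$ whose interior contains $[1/\Lambda,\Lambda]$ and $\kappa(\mathcal K)$. We work with $\delta/d\in I$ and check at the end that this condition is preserved.

*Step 1: frozen parameters.* Consider the constant history given by $(\delta,\gamma)$ and $\mu=m$. Thus $e=\delta+O(d^3)$ and $w=O(d^2)$. Put $\Delta=d^2c^*-\delta^2c$ and $D=|u|+|\gamma-\gamma^*|$. We claim that the components of $\mathcal S$ satisfy

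$$\begin{aligned}M&=m+O(d^4D),\\K&=\delta(1-m^2)+\delta\langle c,\Delta\rangle+O(d^5D),\\U&=\delta^2\langle b,\Delta\rangle+O(d^6D).\end{aligned}\tag{6}$$

In equilibrium, $\tau_0$ may be replaced by $z_0$. Hence $M$, $eK+wM$ and $U$ are each of the form $\mathbb EG(\varphi)$. For the first two, $G=F$ and $G=\varphi_0F$, with $f=z_0$. For the third, $G=F$ with $f=X_0(z_0-\tanh(h+\beta H_0))$. Let

$$\Xi(t,\alpha,w,\gamma^*)=\mathbb E\,G\big(t(Z^*-m^*)+\sqrt\alpha\,\xi+w\big).$$

Differentiation in $\alpha$ applies half the Laplacian to $G$. By Lemma 4.1, $\Xi$ therefore has bounded derivatives of each order for small $t$, $w$ and $\alpha\ge0$. The factor $\varphi_0$ only contributes a Gaussian moment.

Define $\Theta(t,\gamma^*)=\Xi(t,e^2-t^2(1-m^{*2}),w,\gamma^*)$. Our data correspond to $t=ed$. The value $\Theta(0,\gamma^*)$ does not depend on $\gamma^*$, and $\partial_t\Theta(0,\gamma^*)=0$ because $Z^*-m^*$ is centered. For $t=O(d^2)$,

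$$\partial_t^2\Theta=\Xi_{tt}-2(1-m^{*2})\Xi_\alpha+O(t)=\sum_{i\ne j}c^*_{i-j}\,\partial_i\partial_jG(0)+O(d^2).$$

The gradient in $\gamma^*$ of this remainder is also $O(d^2)$. Integrating twice in $t$ and subtracting gives

$$\Theta(ed,\gamma^*)-\Theta(e\delta,\gamma)=\frac{e^2}2\sum_{i\ne j}\Delta_{i-j}\,\partial_i\partial_jG(0)+O(d^6D).$$

The right-hand side is $O(d^4D)$. The value $\Theta(e\delta,\gamma)$ corresponds to data drawn from the fitted model, so it is given by (3).

For $G=\varphi_0F$, the mixed derivative at 0 vanishes unless one index is 0, and it equals $c_j$ for the pair $(0,j)$. For $U$, it equals $\mathbb E[f\,(Z_i-m)(Z_j-m)]$. Here $f$ is centered given all the spins other than $Z_0$, so this also vanishes unless one index is 0, and it then equals $b_j$. This proves (6).

*Step 2: sensitivity to the history.* Let all $e^{(l)}$ be $O(d)$ and all $w^{(l)}$ be $O(d^2)$. The derivatives of $\mathcal S$ then obey the following bounds, where $C_1$ is absolute.

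| | $\partial/\partial e^{(k)}$ | $\partial/\partial w^{(k)}$ | $\partial/\partial\gamma^{(k)}$ |
|---|---|---|---|
| $M,\pi$ | $O(d\rho^k)$ | $O(\rho^k)$ | $O(\rho^k)$ |
| $U$ | $O(d\rho^k)$ | $O(\rho^k)$ | $O(d\rho^k)$ |
| $K$ | at most $C_1\rho^k$ | $O(d\rho^k)$ | $O(d\rho^k)$ |

The factors $\rho^k$ come from Lemma 4.1. For the factors $d$, Gaussian integration by parts gives

$$\mathbb E\sum_iY_iG_i=\mathbb E\sum_i\Big[d(Z_i^*-m^*)G_i+s^{*2}\sum_le^{(l)}\frac{\partial G_i}{\partial\varphi_i^{(l)}}\Big].\tag{7}$$

Taking $G_i=\partial F/\partial\varphi_i^{(k)}$ gives the first column for $M$, $\pi$ and $U$. Taking $G_i=F$ at one site and 0 elsewhere gives a formula for $K$, and differentiating it gives the last row. Finally, the summand of $U$ vanishes when the lag 0 field at its site vanishes. That field has mean absolute value $O(d)$, which gives the remaining entry.

*Step 3: the iterates.* Work on the event of Lemma 4.2 with accuracy $d^5\eta$. Put

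$$r=\delta/d,\qquad\lambda=\frac{r(r+\kappa)\langle c,c\rangle}{1-m^2}.$$

Then $\lambda$ lies between positive constants, and $\delta\langle c,\Delta\rangle=-d^3\lambda(1-m^2)u$. We prove by induction that

$$|\delta_{q+1}-\delta_q|\le2\lambda_qd^3N_q,\quad|\gamma_{q+1}-\gamma_q|\le d^{5/2}N_q,\quad|\mu_{q+1}-m_{q+1}|\le d^2N_q.\tag{8}$$

Suppose that (8) holds before iteration $q$. Then $N$ and $\lambda$ change by factors $1+O(d^2)$ at each step. Drop the index $q$ on $N$, $\lambda$ and $u$. For $j\ge0$, with the initial values used at negative indices,

$$|\delta_{q-j}-\delta_q|\le4^j\lambda d^3N,\quad|\gamma_{q-j}-\gamma_q|\le4^jd^{5/2}N,\quad|\mu_{q-j}-m_q|\le C4^jd^2N.$$

A sweep of lag $k$ belongs to an iteration $q-j$ with $j\le k$. Compare its parameters with those of the constant history given by $(\delta_q,m_q,\gamma_q)$. We obtain

$$|e^{(k)}-e|\le2\cdot4^k\lambda d^3N\,\mathbf 1_{k\ge1}+O(4^kd^5N),\qquad|w^{(k)}-w|=O(4^kd^4N).$$

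Now combine Steps 1 and 2, using $\rho\le1/8$ and $dD\le N$. First, $M=m_q+O(d^{5/2}N)$. Next, $K$ differs from its two main terms in (6) by at most $16C_1\rho\lambda d^3N+O(d^{7/2}N)$. Choose $\bar\beta$ so that $16C_1\rho\Lambda\le1/8$. For $d$ small, (1) gives

$$|\delta_{q+1}-\delta_q+\lambda d^3u|\le\tfrac14\lambda d^3N.\tag{9}$$

In the same way,

$$U=d^4AV(\gamma_q)+O\Big(d^4N+d\sup_j4^{-j}|\gamma_{q-j}-\gamma_q|\Big).\tag{10}$$

Moreover, $\pi$ is within $O(d)$ of the law of $H_0$ under $\gamma_q$. The inverse function theorem applied to (2) gives $\gamma_{q+1}-\gamma_q=(A^{-1}+O(d))U$. Since $|V(\gamma)|\le C|\gamma-\gamma^*|$, this increment is $O(d^3N)$. All three bounds in (8) follow for $d$ small.

As the increments of $\gamma$ are in fact $O(d^3N)$, the error in (10) is $O(d^4N)$. This proves the first assertion of the theorem, and (8) gives the second.

By (9), $|u_{q+1}|\le(1-\lambda d^2/2)|u_q|+\lambda d^2P_q/2$. Also $P_{q+1}=P_q+O(d^4N)$. Therefore

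$$|u_{q+1}|-2P_{q+1}\le(1-\lambda d^2/3)\big(|u_q|-2P_q\big),$$

which gives the third assertion. Finally, (9) shows that $r_q$ moves by $O(d^2)$, and that it moves toward $\kappa(\gamma_q)$ whenever $|u_q|>P_q$. Since $P_q=O(d)$, it stays in $I$. ∎

The reduction of EM to moment matching at low signal-to-noise ratio is known for independent mixtures (Katsevich and Bandeira 2023). Formula (5) shows what pseudo-likelihood changes. If $b$ were replaced by $\frac12\nabla c$, then $AV$ would be the gradient of $\langle c,c^*\rangle^2/(4\langle c,c\rangle)$, a function that is maximal at $\gamma^*$. With $b$, the motion can point away from $\gamma^*$, as we now show.

### 4.3 The mean dynamics at weak interaction

Let $\mathbf 1$, $\mathbf A$, $\mathbf D$ and $\mathbf E$ be the indicators of the origin and of the orbits of $(1,0)$, $(1,1)$ and $(2,0)$ under the symmetries of the lattice. Write $v=1-m^2$ and $\chi=m^2/v$.

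We use the following result of Georges and Yedidia (1991). Consider the Legendre transform of the log partition function, as a function of the site means $m_i$. Through order $\beta^4$, on the square lattice, it consists of one-site terms, nearest-neighbor terms, and one term $-\beta^4\prod_{i\in Q}(1-m_i^2)$ for each unit square $Q$.

The Hessian of this function is the inverse covariance matrix. The convolution inverse of $c$ in $\ell^1(\mathbb Z^2)$ is therefore a positive multiple of

$$\mathbf 1-\theta\mathbf A-4\chi\theta^4\mathbf D+O(\theta^5),\qquad\theta=\beta v+O(\beta^2).\tag{11}$$

Here $-\theta$ is defined as the ratio of its values at $(1,0)$ and at the origin. The pair $(m,\theta)$ is an analytic system of coordinates near $\beta=0$. Put

$$\varepsilon=\theta(\gamma^*),\qquad\omega=\theta/\varepsilon,\qquad x=m-m^*.$$

**Theorem 4.2** *Let $m^*\in[1/\Lambda,1-1/\Lambda]$, and let $\mathcal K$ be the set where $m\in[1/\Lambda,1-1/\Lambda]$ and $\omega\in[1/\Lambda,\Lambda]$. For $\varepsilon$ small there is a smooth function $\zeta=\omega-1+O(\varepsilon^2x)$ on $\mathcal K$ such that, along $\dot\gamma=V(\gamma)$,*

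$$\dot\zeta=-\varepsilon^4A_1\zeta+O(\varepsilon^{16}|x|),$$

$$\dot x=\varepsilon^{14}A_2\,(7m^2-1)\,x+O(\varepsilon^{15}|x|+\varepsilon^6|\zeta|).$$

*The functions $A_1,A_2$ lie between positive constants. All constants are independent of $\varepsilon$.*

**Proof.** In this proof, $O(\varepsilon^k)$ denotes $\varepsilon^k$ times a function that is analytic in $(m,\omega,\varepsilon)$ up to $\varepsilon=0$, with real or $\ell^1$ values.

*Step 1: the residual.* On $j\ne0$, the vector $R=c^*-\kappa^2c$ is the projection of $c^*$ orthogonally to $c$. By (11), $c$ is a positive multiple of

$$\Gamma(m,\theta)=\sum_{k\ge0}\theta^k\mathbf A^k+4\chi\theta^4\mathbf D+O(\theta^5),$$

where the powers are convolution powers. Changing one coordinate at a time gives

$$\Gamma^*-\Gamma=(\varepsilon-\theta)\big(\mathbf A+(\varepsilon+\theta)\mathbf A^2+O(\varepsilon^2)\big)+4\theta^4(\chi^*-\chi)\big(\mathbf D+O(\varepsilon)\big).$$

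Off the origin, $\Gamma/\theta=\mathbf A+\theta\mathbf A^2+O(\varepsilon^2)$ and $\mathbf A^2=2\mathbf D+\mathbf E$. Projecting, we get

$$R=p_1\big(2\mathbf D+\mathbf E+O(\varepsilon)\big)+p_2\big(\mathbf D+O(\varepsilon)\big),\tag{12}$$

$$p_1=\alpha^*\varepsilon^2(1-\omega),\qquad p_2=4\alpha^*\theta^4(\chi^*-\chi),\qquad\alpha^*=1-m^{*2}+O(\varepsilon).$$

Below, $O(\varepsilon^k)p$ stands for $O(\varepsilon^k)p_1+O(\varepsilon^k)p_2$.

*Step 2: the residual seen from the neighbors.* Let $\sigma_1,\dots,\sigma_4$ be the elementary symmetric polynomials of the centered spins $Z_k-m$, $k\in N(0)$. Split $\sigma_2=\sigma_a+\sigma_o$, where $\sigma_o$ contains the two opposite pairs and $\sigma_a$ the other four. By symmetry,

$$W:=\sum_{j\ne0}R_j\,\mathbb E[Z_j\mid Z_{N(0)}]=W_0+W_1\sigma_1+W_a\sigma_a+W_o\sigma_o+W_3\sigma_3+W_4\sigma_4.$$

Sites $j\in N(0)$ contribute only to $W_0$ and $W_1$. Call the sites outside $N(0)\cup\{0\}$ *outer*. For outer $j$, the coefficient of $\beta^r$ in $\mathbb E[Z_j\mid Z_{N(0)}]$ is a sum of joint cumulants of $Z_j$ and $r$ edge variables, computed with independent outer spins.

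A nonzero contribution to $\prod_{k\in B}(Z_k-m)$ requires a connected set of outer sites that contains $j$ and is joined by an edge to every $k\in B$. At the lowest order the edges form a tree. The cumulant is then a product over the outer sites of one-spin cumulants, whose order at a site is the number of variables containing that spin. The one-spin cumulants of orders 2, 3 and 4 are $v$, $-2mv$ and $(6m^2-2)v$.

For $B=\{(1,0),(0,1)\}$ the lowest order is 2, and it is attained only at $j=(1,1)$. If $B$ contains an opposite pair, at least five outer sites are needed, so the order is at least $|B|+4$.

For $B=\{(1,0),(0,1),(-1,0)\}$, the only admissible set of five sites is the path

$$(1,1),\ (1,2),\ (0,2),\ (-1,2),\ (-1,1).$$

The neighbor $(0,1)$ can be attached at $(1,1)$, $(0,2)$ or $(-1,1)$. The cumulant is $(6m^2-2)v^5$ if $j$ is the point of attachment, and $4m^2v^5$ if $j$ is elsewhere on the path. Each of these three sites thus has total coefficient $(14m^2-2)v^5\beta^7$. At the other two sites, $R_j=O(\varepsilon)p$. By (12),

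$$\begin{aligned}W_a&=-2mv\beta^2(2p_1+p_2)+O(\varepsilon^3)p,&W_o&=O(\varepsilon^6)p,\\W_3&=(14m^2-2)v^5\beta^7(5p_1+2p_2)+O(\varepsilon^8)p,\qquad&W_4&=O(\varepsilon^8)p.\end{aligned}\tag{13}$$

*Step 3: the estimating equations.* Let

$$f_1=\tanh(h+\beta H_0),\qquad f_2=1-f_1^2,\qquad f_3=\sigma_1f_2,\qquad L_r=\operatorname{Cov}(f_r,W).$$

Then $L_1=\langle c,R\rangle=0$. Expand these functions around $h+4\beta m$, whose hyperbolic tangent is $m+O(\varepsilon)$. The coefficients of $\sigma_4$ in $f_1,f_2,\beta f_3$ are $O(\varepsilon^4)$. Those of $\sigma_1,\sigma_2,\sigma_3$ form the matrix

$$v\left[\begin{pmatrix}1&-2m&6m^2-2\\-2m&6m^2-2&16m-24m^3\\1&-4m&18m^2-6\end{pmatrix}+O(\varepsilon)\right]\operatorname{diag}(\beta,\beta^2,\beta^3).$$

The inner matrix has determinant $8v\neq0$. Up to additive constants, the three functions are therefore combinations, with exactly these coefficients, of functions $\tilde\sigma_r=\sigma_r+O(\varepsilon)\sigma_4$, $r\le3$.

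Put $\ell_r=\operatorname{Cov}(\tilde\sigma_r,W)$. The equation $L_1=0$ gives $\ell_1=O(\varepsilon)\ell_2+O(\varepsilon^2)\ell_3$. Eliminating $\ell_1$, we find

$$\begin{aligned}L_2&=v^2\big[(-2+O(\varepsilon))\beta^2\ell_2+(12m+O(\varepsilon))\beta^3\ell_3\big],\\L_3&=v\big[(-2m+O(\varepsilon))\beta\ell_2+(12m^2-4+O(\varepsilon))\beta^2\ell_3\big].\end{aligned}\tag{14}$$

No two sites of $N(0)$ are adjacent, so their joint law is the product law of mean $m$ up to $O(\varepsilon^2)$. Hence $\ell_1,\ell_2,\ell_3$ equal respectively

$$4vW_1,\qquad4v^2W_a+2v^2W_o,\qquad4v^3W_3,$$

up to $O(\varepsilon)W_4$ and $O(\varepsilon^2)$ multiples of $W_1,W_a,W_o,W_3$. Solve the first two relations for $W_1$ and $W_a$, and substitute in the third. With (13) and the expression for $\ell_1$, this yields

$$\ell_2=-8mv^3\beta^2(2p_1+p_2)+O(\varepsilon^3)p,\qquad\ell_3=4v^3W_3+O(\varepsilon^2)\ell_2+O(\varepsilon^8)p.\tag{15}$$

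*Step 4: elimination.* In terms of the regressors $(1,\sigma_1)$, the equation $\dot\gamma=V$ is

$$\big[\operatorname{diag}(v,4v^2)+O(\varepsilon)\big]\binom{\dot h+4m\dot\beta}{\dot\beta}=\kappa^2\binom{L_2}{L_3}.$$

Since $m=\tanh(h+4\beta m)+O(\beta^2)$ and $\theta=\beta v+O(\beta^2)$, it follows that

$$\dot m/\kappa^2=(1+O(\varepsilon))L_2+O(\varepsilon)L_3,\qquad\dot\theta/\kappa^2=\big(\tfrac1{4v}+O(\varepsilon)\big)L_3+O(\varepsilon)L_2.$$

By (14),

$$\dot\theta/\kappa^2=\big(-\tfrac m2+O(\varepsilon)\big)\beta\ell_2+\big(3m^2-1+O(\varepsilon)\big)\beta^2\ell_3.$$

Substituting (15) gives

$$\dot\theta=4\kappa^2m^2v^3\beta^3\big[(2+O(\varepsilon))p_1+(1+O(\varepsilon))p_2\big].\tag{16}$$

As $m$ is bounded away from 0, the display before (16) can also be solved for $\ell_2$ in terms of $\dot\theta$ and $\ell_3$. Inserting the result in (14) and (15) gives

$$\dot m=O(\varepsilon)\dot\theta+\kappa^2\Big(\frac{4v^2}m+O(\varepsilon)\Big)\beta^3\ell_3,\qquad\ell_3=O(\varepsilon)\dot\theta+4v^3W_3+O(\varepsilon^8)p.$$

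Finally, use (16) to eliminate $p_1$. This turns $5p_1+2p_2$ into $(-\frac12+O(\varepsilon))p_2+O(\varepsilon^{-3})\dot\theta$, and we obtain

$$\dot m=O(\varepsilon)\dot\theta+\frac{16\kappa^2v^{10}\beta^{10}}m\big(1-7m^2+O(\varepsilon)\big)p_2.\tag{17}$$

Now $p_2$ is $-\varepsilon^4x$ times a positive analytic function. So (16) has the form $\dot\omega=-\varepsilon^4A_1\zeta$, with $\zeta=\omega-1+O(\varepsilon^2)x$, and (17) is the stated equation for $\dot x$. The equation for $\dot\zeta$ follows from $\dot\zeta=(1+O(\varepsilon^2))\dot\omega+O(\varepsilon^2)\dot m$, after a small change of $A_1$. ∎

### 4.4 Convergence of the estimate

We say that a property holds *in the long run* if there is an integer $q_0$, independent of $n$, such that the probability that it holds for all $q_0\le q\le e^{\sqrt n}$ tends to one. Let $m_c=1/\sqrt7$. The case $m^*<0$ reduces to $m^*>0$ by changing the signs of $Y$ and $Z$.

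**Theorem 4.3** *Let $m^*\in(0,1)$ with $m^*\ne m_c$, and let $\Lambda>1$. There are $\bar\beta,C>0$, and for each $\beta^*\in(0,\bar\beta)$ there is $\bar d>0$, such that the following holds for $0<d<\bar d$ and every choice of the $T_q$. Suppose that*

$$m_0\in[1/\Lambda,\,1-1/\Lambda],\qquad\beta_0/\beta^*\in[1/\Lambda,\Lambda],\qquad\delta_0/d\in[1/\Lambda,\Lambda].$$

*(i) If $m^*<m_c$ and $m_0\le m_c-1/\Lambda$, then for every $\alpha>0$ we have $|\psi_q-\psi^*|\le\alpha$ in the long run.*

*(ii) If $m^*>m_c$, $m_0<m^*$ and*

$$|\beta_0/\beta^*-1|+|\delta_0/d-1|\le\Lambda|m_0-m^*|,\tag{18}$$

*then in the long run*

$$\Big|m_q-\frac1{\sqrt7}\Big|\le C\beta^*,\qquad\Big|\frac{\beta_q}{\beta^*}-\frac76(1-m^{*2})\Big|\le C\beta^*.$$

*(iii) If $m^*>m_c$, $m_0>m^*$ and (18) holds, then with probability tending to one $m_q$ exceeds $1-1/\Lambda$ within a number of iterations that does not depend on $n$.*

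**Proof.** Enlarging $\Lambda$ only strengthens the statement. We may therefore assume that $0$, $m_c$, $m^*$ and $1$ are at mutual distances greater than $1/\Lambda$. Apply Theorems 4.1 and 4.2 with a still larger constant, so that the initial point lies well inside $\mathcal K$. We choose $\varepsilon$ small, then $d$, then $\eta$. Note that $\varepsilon$ is of order $\beta^*$. Constants written $C_\varepsilon$ may depend on $\varepsilon$.

On $\mathcal K$ we have $|\gamma-\gamma^*|\le C(|x|+|\zeta|)$. For $d$ small, the error $d|\gamma_q-\gamma^*|$ of Theorem 4.1 is absorbed by the errors of Theorem 4.2. Put

$$\phi(x)=\big(7(m^*+x)^2-1\big)x,\qquad\nu_q=C_\varepsilon\big(\eta+|u_0|(1-c'd^2)^q\big).$$

As long as the iterates remain in $\mathcal K$, Taylor's formula gives

$$\zeta_{q+1}=(1-d^4\varepsilon^4A_1)\zeta_q+d^4\,O\big(\varepsilon^{16}(|x_q|+|\zeta_q|)+\nu_q\big),\tag{19}$$

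$$x_{q+1}=x_q+d^4\big[\varepsilon^{14}A_2\phi(x_q)+O(\varepsilon^{15}|x_q|+\varepsilon^6|\zeta_q|+\nu_q)\big].$$

The geometric part of $\nu_q$ contributes at most $C_\varepsilon d^2|u_0|$ to $\sum_qd^4\nu_q$. By (19), $\zeta_q$ stays within $O(\varepsilon)$ of the segment joining 0 to $\zeta_0$. So the iterates cannot leave $\mathcal K$ in the direction of $\omega$.

Let $x_q^\pm=x_q\pm\varepsilon|\zeta_q|$. In the increments of $x^\pm_q$, the contraction in (19) produces a term $d^4\varepsilon^5A_1|\zeta_q|$ of favorable sign. It absorbs all the errors proportional to $|\zeta_q|$, including the one made by replacing $x_q$ with $x_q^\pm$ in $\phi$. Hence

$$\begin{aligned}x^+_{q+1}-x_q^+&\le d^4\big[\varepsilon^{14}\big(A_2\phi(x_q^+)+C\varepsilon|x_q^+|\big)+C\nu_q\big],\\x^-_{q+1}-x_q^-&\ge d^4\big[\varepsilon^{14}\big(A_2\phi(x_q^-)-C\varepsilon|x_q^-|\big)-C\nu_q\big].\end{aligned}\tag{20}$$

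*Case (i).* For $0\le m^*+x\le m_c-1/(2\Lambda)$, the ratio $\phi(x)/x$ is at most a negative constant. In this range, (20) shows that the positive part of $x_q^+$ and the negative part of $x_q^-$ both satisfy

$$t_{q+1}\le(1-c''d^4\varepsilon^{14})\,t_q+Cd^4\nu_q$$

for some $c''>0$. They therefore never exceed their initial values by more than $C_\varepsilon(d^2+\eta)$, so the iterates stay in this range and in $\mathcal K$. After a number of steps that does not depend on $n$, both are at most $C_\varepsilon\eta$.

Since $|x|+\varepsilon|\zeta|=\max(x^+,-x^-)$, we then have $|\gamma_q-\gamma^*|\le C_\varepsilon\eta$. Theorem 4.1 gives the same eventual bound for $u_q$ and $\mu_q-m_q$. By (1), it holds for $\psi_q-\psi^*$. As $\eta$ can be taken arbitrarily small, (i) follows.

*Case (ii).* Put $x_c=m_c-m^*<0$. For a large constant $C_2$,

$$A_2\phi(x)+C\varepsilon|x|\le-\varepsilon|x|\quad\text{on }[x_c+C_2\varepsilon,\,0],$$

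$$A_2\phi(x)-C\varepsilon|x|\ge\varepsilon\quad\text{on }[-m^*,\,x_c-C_2\varepsilon].$$

Condition (18) gives $|\zeta_0|\le C|x_0|$ and $|u_0|\le C_\varepsilon|x_0|$. Thus $x_0^+\le-|x_0|/2$, and the total effect of the geometric part of $\nu_q$ is at most $C_\varepsilon d^2|x_0|$. We choose $\eta$ so that $C_\varepsilon\eta$ is negligible against $\varepsilon^{15}\min(|x_0|,|x_c|)$. Only this last choice depends on $x_0$.

All steps are of size at most $C_\varepsilon d^4$. By (20), $x_q^+$ therefore stays below $-\frac14\min(|x_0|,|x_c|)$. Apart from the summable perturbation, it decreases by a fixed amount at every step at which it exceeds $x_c+C_2\varepsilon$. Likewise, $x_q^-$ increases by a fixed amount whenever it is below $x_c-C_2\varepsilon$.

The iterates thus stay in $\mathcal K$, and after a bounded number of steps

$$x_c-2C_2\varepsilon\le x_q^-\le x_q\le x_q^+\le x_c+2C_2\varepsilon.$$

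By (19), eventually $\zeta_q=O(\varepsilon^{12})$, so that $\theta_q=\varepsilon(1+O(\varepsilon^2))$. Since $\theta=\beta(1-m^2)+O(\beta^2)$ and $1-m_c^2=6/7$, this proves (ii).

*Case (iii).* Now $x_0^-\ge x_0/2>0$, and $\phi(x)/x$ is at least a positive constant for $x>0$. With the same choices of $d$ and $\eta$, (20) shows that $x_q^-$ stays above $x_0/4$. Apart from the summable perturbation, it increases by a fixed amount at each step while the iterates are in $\mathcal K$. Hence $m_q$ passes $1-1/\Lambda$ in bounded time. ∎

The bound $\bar d$ does not depend on $m_0$. For one fixed model, the wrong limit in (ii) is therefore reached from initial values arbitrarily close to the truth. This is not a failure of identifiability, since the law of a single pixel already determines the class proportions. The next result shows that low contrast is needed for this failure at weak interaction.

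**Theorem 4.4** *Fix $m^*\in(-1,1)$, a contrast $0<d<(1-m^{*2})^{-1/2}$, and a constant number of sweeps $T_q=T$. For every sufficiently small $\beta^*>0$, there is a neighborhood of $(d,\gamma^*)$ with the following property. If $(\delta_0,\gamma_0)$ lies in it, then for every $\alpha>0$ we have $|\psi_q-\psi^*|\le\alpha$ in the long run.*

**Proof.** Use the coordinates $\Psi=(\delta,\mu,h+4m^*\beta,\beta)$. By Lemma 4.2, near the truth,

$$\Psi_{q+1}=\Phi(\Psi_q,\Psi_{q-1},\dots)+O(\eta),$$

where $\Phi$ is the M step applied to the average of $\mathcal S$. By (3), the true parameter is a fixed point of $\Phi$. By Lemma 4.1 and (7), the derivative of $\Phi$ in $\Psi_{q-j}$ is $O(\rho^j)$. The derivative in $\Psi_q$ is continuous in the history and in $\beta^*$, because the series of Lemma 4.1 converges uniformly. We compute this derivative at the truth when $\beta^*=0$.

In that case $H_0-4m^*$ is centered and independent of $Y_0$. The first three components of $\Phi$ therefore have zero derivative in $\beta$. In the other three variables, they form the population EM map of the independent two-component mixture, restricted to the invariant set given by the last two identities in (1). This mixture has distinct means, and hence a nonsingular Fisher information. The eigenvalues of this block thus lie in $[0,1)$ (Dempster, Laird, and Rubin 1977).

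For the last diagonal entry, put $v=1-m^{*2}$ and $v_\tau=\operatorname{Var}\tau_0\in(0,v)$. We have

$$\partial_\beta\,\mathbb E[z_j\mid Y]=(1-\tau_j^2)\sum_{k\in N(j)}(\tau_k-m^*).$$

It follows that

$$\partial_\beta\,\mathbb E\big[(H_0-4m^*)(\tau_0-\tanh(h+\beta H_0))\big]=-4vv_\tau+4(v-v_\tau)v_\tau=-4v_\tau^2.$$

By (2), the last eigenvalue is $1-v_\tau^2/v^2\in(0,1)$.

The spectral radius is thus less than one. In a suitable norm, for $\beta^*$ small and in a small neighborhood of the truth,

$$\|\Psi_{q+1}-\Psi^*\|\le\sum_{j\ge0}\alpha_j\|\Psi_{q-j}-\Psi^*\|+C\eta,$$

where $\sum_j\alpha_j<1$ and the $\alpha_j$ decay geometrically. For $\eta$ small the iterates stay in this neighborhood, and they come within $O(\eta)$ of $\Psi^*$ in bounded time. ∎

These results differ from earlier ones in the role of the simulation size. In Peyrard (2001) and in Fort and Moulines (2003), longer simulations bring the algorithm closer to EM, whose convergence properties it then shares. Theorem 4.3 holds for every sequence $T_q$. In case (i) one sweep is enough, and in case (ii) no amount of simulation helps. The obstruction lies in the M step (2).

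## 5 Illustration

Table 1 gives the long-run values in cases (i) and (ii) of Theorem 4.3, in the limit $\beta^*\to0$. They are computed from the theorem and are not the output of simulations.

| True minority proportion | 40% | 35% | 25% | 10% | 5% |
|---|---|---|---|---|---|
| Estimated proportion | 40% | 35% | 31.1% | 31.1% | 31.1% |
| Estimated $\beta$ divided by $\beta^*$ | 1 | 1 | 0.875 | 0.42 | 0.22 |

*Table 1: Long-run GSF estimates at weak interaction and low contrast.*

The proofs describe a run in three stages. The contrast adjusts first, to match the covariance between neighboring pixels. The product $\beta(1-m^2)$ adjusts next, to match the covariance between diagonal pixels. The proportion moves last, driven by the remaining mismatch at distance two.

Pseudo-likelihood sees this mismatch through the five-site path of Section 4.3, whose weight is proportional to $7m^2-1$. For $m>m_c$ the correction has the wrong sign. Near $m=m_c$ it vanishes although the mismatch does not.

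The last stage takes on the order of $d^{-4}\beta^{*-14}$ iterations, and we have not quantified $\bar d$ or the image size required. The theorem identifies what the algorithm converges to. It does not claim that the drift is visible in runs of ordinary length.

## 6 Conclusion

For the two-color, four-neighbor model at weak interaction and sufficiently low contrast, the consistency of GSF changes at the minority proportion $(1-1/\sqrt7)/2$. Below this value, the algorithm can pass from any neighborhood of the truth to an explicit wrong limit. A correctly specified model, a rapidly mixing sampler, long simulations and an accurate initial value are therefore not sufficient for consistency once the spatial parameter is estimated. More colors, the eight-neighbor system and strong interaction are not treated here.
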